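# Unsplittable solutions to group equations and the size of a database of irreducibles

Claude

*Autonomous unpublished manuscript*

**Abstract** A database of the irreducible homogeneous solutions to the master cyclic group problem of order $n$ can be reduced to its unsplittable members, since all others arise from these by merging terms. We determine the logarithm of the number of unsplittable solutions asymptotically as $n\to\infty$. It equals $(\gamma(n)+o(1))\sqrt n$, where $\gamma(n)$ is an explicit function of the divisors of $n$. For primes, and for a set of orders of density one, $\gamma(n)$ tends to $\pi\sqrt{2/15}$. For squares it takes its largest value $2\log2$. We also show that the maximum number of distinct terms of an unsplittable solution is asymptotic to $\sqrt{2n/3}$ for primes and to $\sqrt n$ for squares.

**Keywords:** master cyclic group problem – irreducible group solutions – unsplittable minimal zero-sum sequences

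## 1 Introduction

The group relaxation of Gomory (1969) replaces the constraints of an integer program by one equation in a finite abelian group. Köppe et al. (2004) reformulated integer programs by means of the irreducible solutions of this equation. Jach, Köppe and Weismantel (2006) then tabulated these solutions for the master cyclic group problem

$$x_1+2x_2+\dots+(n-1)x_{n-1}\equiv0\pmod n,\qquad x\in\mathbb Z_+^{n-1},\tag{1}$$

up to $n=52$, and used the tables to compute lifting coefficients. Their compressed database occupies 380 MiB. In this paper we ask how much of such a database has to be stored.

We regard $x$ as a multiset of *terms* from $\mathbb Z_n$ and write $e^g$ for the unit vectors. A nonzero solution $x$ of (1) is *irreducible* if no other nonzero solution $y$ satisfies $y\le x$. Let $H_n$ be the set of irreducible solutions. Algorithm 9 of Jach et al. builds $H_n$ from its members with two terms by the following step.

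**Definition 1.** Let $x_a\ge1$ and $a=j+k$ with $j,k\in\mathbb Z_n\setminus\{0\}$. The vector $x'=x-e^a+e^j+e^k$ is a *splitting* of $x$, and $x$ arises from $x'$ by *merging*. A vector $x\in H_n$ is *unsplittable* if none of its splittings lies in $H_n$. The set of unsplittable solutions is denoted by $U_n$.

Thus $U_n$ consists of the vectors at which that algorithm finds no successor. A splitting has to be tested for irreducibility, whereas merging always preserves it. Since $\|x\|_1\le n$ on $H_n$ (Jach et al., 2006, Theorem 4), every irreducible solution arises from a member of $U_n$ by repeated merging. Moreover, $U_n$ is the unique smallest subset of $H_n$ with this property.

**Example 2.** For $n=6$ the database contains 11 orbits under the automorphisms of $\mathbb Z_6$. Ten are represented by the partitions of 6 into at least two parts, and these all arise from $6e^1$ by merging. The last one is represented by $e^1+e^3+2e^4$, which is unsplittable. So two vectors are enough.

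In additive number theory the members of $U_n$ are called unsplittable minimal zero-sum sequences (Gao, 2000). Work on them has concentrated on long sequences. For $n\ge8$, the results of Savchev and Chen (2007) and Yuan (2007) show that those with at least $\lfloor n/2\rfloor+2$ terms have the form $ne^g$. The threshold was lowered by Xia and Yuan (2010), Zeng et al. (2016) and others. Most recently, Yuan and Yuan (2026) classified the members of $U_n$ with more than $\lfloor n/4\rfloor+4$ terms, and showed that they have at most five distinct terms. Lower bounds for $|H_n|$ were given by Dixmier et al. (1987). We know of no earlier determination of the growth of $|U_n|$, or of the largest possible number of distinct terms.

To state our results, let $\psi(v)=-\log(1-\exp(-v))$. For $\delta>0$ and integers $k\ge1$ put

$$f(\delta,k)=\min_{\tau>0}\Big(\tau+\delta\sum_{j=k}^{2k-1}\psi(j\delta\tau)\Big),\qquad c(\delta)=\max_{k\ge1}f(\delta,k),\qquad\gamma(n)=\max_{d\mid n}c\Big(\frac d{\sqrt n}\Big).$$

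**Theorem 3.** *As $n\to\infty$, we have $\log|U_n|=(\gamma(n)+o(1))\sqrt n$.*

The answer depends on how close the divisors of $n$ come to $\sqrt n$. We measure this by $\Delta(n)=\min_{d\mid n}|\log(d/\sqrt n)|$.

**Corollary 4.** *The limit points of $(\log|U_n|)/\sqrt n$ form the interval $[\pi\sqrt{2/15},\,2\log2]$.*

*(i) If $\Delta(n)\to\infty$, then $\log|U_n|\sim\pi\sqrt{2n/15}$. This applies to the primes and to a set of integers of density one.*

*(ii) If $\Delta(n)\to0$, then $\log|U_n|\sim2\log2\cdot\sqrt n$. This applies to the squares.*

The partition function satisfies $\log p(n)\sim\pi\sqrt{2n/3}$, and $|H_n|\ge p(n)-1$. Hence $|U_n|=p(n)^{1/\sqrt5+o(1)}$ in case (i), and $|U_n|\le|H_n|^{0.541}$ for all large $n$.

**Theorem 5.** *Let $s(n)$ be the maximum number of distinct terms of a member of $U_n$. Then*

$$(1-o(1))\sqrt{2n/3}\le s(n)\le(1+o(1))\sqrt n.$$

*If $\Delta(n)\to\infty$, then $s(n)\sim\sqrt{2n/3}$. If $\Delta(n)\to0$, then $s(n)\sim\sqrt n$.*

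Roughly speaking, an irreducible solution is a partition whose parts come in $d$ colours, for some $d\mid n$. We show that in an unsplittable solution most of the distinct parts are pairwise incongruent modulo the smallest of them. The count is then largest when the parts lie between $k$ and $2k-1$ for some $k$. For $d=1$ such partitions are familiar from the fifth order mock theta functions (Andrews and Garvan, 1989).

The proofs use the following known facts.

**Property 6.** *(i) (Olson, 1975) A subset of an abelian group of order $d$ that has no nonempty subset with sum $0$ has at most $3\sqrt d$ elements.*

*(ii) (Ruzsa and Szemerédi, 1978) For every $\alpha>0$ there is $\beta>0$ such that a graph on at most $M$ vertices with $\alpha M^2$ edge-disjoint triangles has at least $\beta M^3$ triangles.*

*(iii) (Erdős, 1960) The number of distinct products of two positive integers not exceeding $X$ is $o(X^2)$.*

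*(iv) (Landen; see Lewin, 1981) For $\phi=(1+\sqrt5)/2$ we have $\mathrm{Li}_2(\phi^{-1})-\mathrm{Li}_2(\phi^{-2})=\pi^2/30$.*

Section 2 describes arbitrary irreducible solutions. Section 3 derives the restriction on unsplittable ones and gives a matching construction. The counting is done in Section 4.

## 2 Irreducible group solutions on a cover

In this section we show that an irreducible solution, apart from few distinct terms, comes from a vector of positive elements in a group of rank one. Results of this type for prime orders are due to Szemerédi and Vu (2006) and Nguyen and Vu (2009). The exceptional part in the latter paper grows with the largest multiplicity. We need composite orders, arbitrary multiplicities, and information on the partial sums. The greedy argument that we use goes back to Erdős and Heilbronn (1964) and Olson (1975).

Throughout, $n$ is sufficiently large and

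$$N=\sqrt n,\qquad\rho=n^{0.56},\qquad t=\lceil n^{0.3}\rceil,\qquad L=2t\rho=O(n^{0.86}).$$

A *vector on* an abelian group is a finitely supported vector of nonnegative integers indexed by the group. We write $\sigma(y)=\sum_gy_gg$ and $\Sigma(y)=\{\sigma(y'):0\le y'\le y\}$. Finite sets are identified with their incidence vectors.

**Definition 7.** Let $G\subset\mathbb Z_n$ be a subgroup of order $m$, and let $\chi\colon G\to\mathbb R/\mathbb Z$ be a nonzero homomorphism. The associated *cover* is the group

$$\Gamma=\{(g,\xi)\in G\times\mathbb R:\ \xi/m\equiv\chi(g)\pmod1\}.$$

We call $h(g,\xi)=\xi$ the *height* and $d=|\ker\chi|$ the *width*. We put $\Gamma[r,r']=\{a\in\Gamma:r\le h(a)\le r'\}$. The height of a vector $y$ on $\Gamma$ is $h(y)=h(\sigma(y))$. The projection $\mathrm{pr}\colon\Gamma\to G$ is applied to vectors term by term.

There are at most $n^2$ covers, and the width always divides $n$. The kernel of $\mathrm{pr}$ is generated by $\omega=(0,m)$. The heights are the multiples of $d$, and each is taken by exactly $d$ elements. We note three consequences.

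- If $h(a)\ne0$, then $|\Gamma/\mathbb Za|=|h(a)|$.
- The torsion subgroup of $\Gamma$ is cyclic, so multiplication by $j\ge1$ is at most $j$-to-one.
- If the elements of positive height are listed by nondecreasing height, the $i$-th has height at least $i$. So $|\Gamma[1,r]|\le r$, and a vector of height at most $r$ whose terms have positive height has at most $\sqrt{2r}$ distinct terms.

For a finite nonempty set $A$ in an abelian group, let $\lambda_A(g)=|(A+g)\setminus A|/|A|$. This function is even and subadditive.

**Lemma 8.** *Let $r\ge n^{0.3}$ be an integer. Let $Y$ be a finite set such that $|\Sigma(T)|\le n^2$ for all $T\subset Y$ with $|T|\le r$. Then there is $T\subset Y$ with $|T|<r$ and $\lambda_{\Sigma(T)}(g)\le3(\log n)/r$ for all $g\in Y\setminus T$.*

*Proof.* Start with $T=\emptyset$, and add an element violating the inequality as long as there is one. Each step multiplies $|\Sigma(T)|$ by more than $1+3(\log n)/r$. After $r$ steps we would have $|\Sigma(T)|>n^2$. □

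A subset of a group is *$s$-generating* if it still generates the group after the removal of any set of at most $s$ elements. To *prune* a set $Y$ with parameter $s$ means to repeat the following step as long as possible: remove at most $s$ elements so that the subgroup $\langle Y\rangle$ becomes smaller. The resulting set is $s$-generating for the subgroup that it generates.

**Lemma 9.** *Let $W=\Gamma[-\rho,\rho]$, and let $Y\subset W$ be $2t$-generating for the cover $\Gamma$, with $|Y|\ge3t$. Then there are $T\subset Y$ with $|T|\le2t$ and $w_0\in\Sigma(T)$ such that $w_0+W\subset\Sigma(T)$.*

*Proof.* Apply Lemma 8 twice with $r=t$. We obtain disjoint sets $T_1,T_2\subset Y$ such that $A_i=\Sigma(T_i)$ satisfies $\lambda_{A_i}\le3(\log n)/t$ on $Y'=Y\setminus(T_1\cup T_2)$. The set $Y'$ generates $\Gamma$ and has at least $t$ elements.

Choose $a\in Y'$ with $r_0=|h(a)|$ maximal, so that $0<r_0\le\rho$. Each class modulo $a$ contains at most three elements of $Y'$. Hence the image of $Y'$ in $\Gamma/\mathbb Za$ has at least $t/3$ elements, and $r_0\ge t/3$. The Cayley graph of this image is connected and has $r_0$ vertices. Its diameter is at most $9r_0/t$, because every third vertex of a shortest path gives a family of disjoint closed neighbourhoods.

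Every $w\in W$ can therefore be written as $w=\pm g_1\pm\dots\pm g_l+ja$ with $g_i\in Y'$ and $l\le9\rho/t$. Comparing heights gives $|j|\le l+\rho/r_0\le12\rho/t$. Consequently,

$$\lambda_{A_i}(w)\le63\rho(\log n)/t^2\le1/5\qquad(w\in W).$$

By averaging, there is $w_i\in A_i$ such that $w_i+w\in A_i$ for all but at most $|W|/5$ elements $w\in W$.

Each $w\in W$ has at least $|W|/2$ representations $w=w'+w''$ with $w',w''\in W$. Indeed, if $h(w)\ge0$, any $w'\in W$ with $h(w')\ge0$ will do, and the other case is symmetric. For one of these representations, $w_1+w'\in A_1$ and $w_2+w''\in A_2$. Take $T=T_1\cup T_2$ and $w_0=w_1+w_2$. □

**Theorem 10.** *For large $n$, every $x\in H_n$ can be written as $x=x^0+\mathrm{pr}(z)$, where $x^0\ge0$ and $z$ is a vector on a cover $\Gamma$, such that*

*(i) $x^0$ has at most $n^{0.47}$ distinct terms;*

*(ii) all terms of $z$ have positive height, and $h(z)\le n+2L$;*

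*(iii) $\Gamma[L,h(z)-L]\subset\Sigma(z)$.*

*Proof.* Let $\ell=\log_2n$ and $s=n^{0.46}$. Remove one element from the support of $x$. By irreducibility, no nonzero $y\le x$ supported on the remaining set has sum $0$.

*Step 1: a subgroup.* Prune this set with parameter $s$. After at most $\ell$ rounds we have a set $Y_1$ that is $s$-generating for a subgroup $G$ of order $m$. If $m=1$, then $Y_1$ is empty, and we take $z=0$ on any cover. So let $m\ge2$. Then $|Y_1|>s$.

*Step 2: a cover.* Apply Lemma 8 twice with $r=\lceil n^{0.45}\rceil$, obtaining disjoint sets $T_1,T_2\subset Y_1$. Since $\Sigma(T_1)\cap(-\Sigma(T_2))=\{0\}$, one of the sets $\Sigma(T_i)$ has at most $(m+1)/2\le3m/4$ elements. Call it $A$. On $Y_2=Y_1\setminus(T_1\cup T_2)$ we have $\lambda_A\le\mu:=3(\log n)/r$.

Choose a random nonzero homomorphism $\chi\colon G\to\mathbb R/\mathbb Z$ with probability proportional to $|\sum_{a\in A}\exp(2\pi i\chi(a))|^2$. Parseval's identity gives

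$$\mathbb E\big(1-\cos2\pi\chi(g)\big)=\frac{\lambda_A(g)}{1-|A|/m}\le4\lambda_A(g)\qquad(g\in G).$$

Let $D\subset Y_2$ be a maximal set with distinct subset sums. Then $|D|\le\ell$, and every element of $Y_2$ is a combination of $D$ with coefficients $0,\pm1$. For $q=\lfloor1/(4\ell\mu)\rfloor$, subadditivity yields

$$\mathbb E\sum_{g\in D}\frac1q\sum_{j=0}^{q-1}\big(1-\cos2\pi j\chi(g)\big)\le2\ell q\mu\le\frac12.$$

Fix $\chi$ for which the double sum is at most $1/2$. Let $\|\cdot\|$ denote the distance to the nearest integer, and recall that $|\sum_{j<q}\exp(2\pi ij\theta)|\le1/(2\|\theta\|)$. We obtain $\|\chi(g)\|\le1/q$ on $D$, and hence $\|\chi(g)\|\le\ell/q$ on $Y_2$.

As $n\ell/q=O(n^{0.55}\log^3n)$, every element of $Y_2$ has a preimage in $\Gamma[-\rho,\rho]$, where $\Gamma$ is the cover of $\chi$. We fix these preimages and regard $Y_2$ as a subset of $\Gamma$.

*Step 3: generating the cover.* Prune $Y_2$ in $\Gamma$ with parameter $n^{0.45}$. Up to round $\ell+1$, fewer than $s/2$ elements of $Y_1$ have been removed in total. The projection of the current set therefore still generates $G$, so the set contains an element $a$ with $0<|h(a)|\le\rho$. Thus it generates a subgroup of index at most $\rho$ in $\Gamma$. Each round at least doubles this index, so the pruning stops after at most $\ell$ rounds.

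We obtain a set $Y_3$ with $|Y_3|\ge s/2$. It is $n^{0.45}$-generating for a subgroup $\Gamma'$ of finite index that projects onto $G$. Write $\Gamma'\cap\mathbb Z\omega=\mathbb Z\nu\omega$ with $\nu\ge1$. For $(g,\xi)\in\Gamma'$ put $\chi'(g)=\xi/(\nu m)\bmod1$. This is a well-defined homomorphism with $\nu\chi'=\chi$. The map $(g,\xi)\mapsto(g,\xi/\nu)$ is an isomorphism of $\Gamma'$ onto the cover of $\chi'$, and it does not increase absolute heights. We may therefore assume that $\Gamma'=\Gamma$. The width is then at most $\rho$.

*Step 4: positivity.* Apply Lemma 9 to $Y_3$, obtaining $T$ and $w_0$ with $|h(w_0)|\le L$. Suppose that the positive heights in $Y_3\setminus T$ add up to more than $L$, and the negative ones to less than $-L$.

If $h(w_0)\le0$, add elements of $Y_3\setminus T$ of positive height to $w_0$, one at a time, until the height becomes positive. This gives a nonempty set $T'$ with $w_0+\sigma(T')\in W$. Then $-\sigma(T')\in w_0+W\subset\Sigma(T)$, so a nonempty subset of $Y_3$ has sum $0$. This is a contradiction, and the case $h(w_0)>0$ is symmetric.

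After replacing $\chi$ by $-\chi$ if necessary, $Y_3$ thus has at most $2t+\sqrt{2L}$ elements of negative height. By Property 6(i), it has at most $3\sqrt\rho$ elements of height $0$. Removing these $O(n^{0.43})$ elements leaves a set $Y_4$ that again satisfies the hypotheses of Lemma 9.

*Step 5: the vector $z$.* Let $z$ be supported on $Y_4$, with the multiplicities of $x$. At most $1+\ell s+s$ elements of the support of $x$ were removed, which proves (i).

Apply Lemma 9 to $Y_4$. Now $0\le h(w_0)\le h(T)\le L$. Add the terms of $z-T$ one at a time. Each has height in $(0,\rho]$, so the successive translates of $w_0+W$ overlap. Their union contains $\Gamma[h(w_0),\,h(w_0)+h(z)-h(T)]$, which proves (iii).

Finally, if $h(z)>n+2L$, then (iii) puts a positive multiple of $\omega$ into $\Sigma(z)$. This contradicts the first paragraph of the proof, and (ii) follows. □

**Remark 11.** The $i$-th element of positive height has height at least $i$. Hence the vectors $z$ on a given cover are no more numerous than the partitions of the integers up to $n+2L$. Theorem 10 thus gives $\log|H_n|\sim\log p(n)$, and Corollary 4(i) may be read as $|U_n|=|H_n|^{1/\sqrt5+o(1)}$.

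## 3 Unsplittable group solutions

In this section and the next we fix $\varepsilon\in(0,1)$ and put $K=2/\varepsilon$. Implied constants may depend on $\varepsilon$. We call $u$ the *midpoint* of a pair $\{v,w\}$ if $v\ne w$ and $v+w=2u$. Different pairs with the same midpoint are disjoint.

We first need the theorem of Varnavides (1959) on three-term progressions in the setting of covers. We include the usual derivation from Property 6(ii).

**Lemma 12.** *There is $\kappa=\kappa(\varepsilon)>0$ such that, for large $n$, every $A\subset\Gamma[1,KN]$ with $|A|\ge\varepsilon N$ contains the midpoint of at least $\kappa N$ pairs from $A$.*

*Proof.* Form a tripartite graph on three copies of $\Gamma[1,3KN]$. Denoting vertices of the three copies by $p_1,p_2,p_3$, we join $p_1p_2$ if $p_2-p_1\in A$, join $p_2p_3$ if $p_3-p_2\in A$, and join $p_1p_3$ if $p_3-p_1=2u$ for some $u\in A$.

Choose $A'\subset A$ with $|A'|\ge|A|/2$ on which doubling is injective. The triangles $(p,p+a,p+2a)$ with $p\in A$ and $a\in A'$ are edge-disjoint, and there are at least $\varepsilon^2N^2/2$ of them. By Property 6(ii), the graph has $\Omega(N^3)$ triangles.

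A triangle is determined by $p_1$ and an ordered pair $(v,w)\in A^2$ with $v+w=2u$ for some $u\in A$. So there are $\Omega(N^2)$ such pairs. At most $KN$ of them have $v=w$, and there are at most $KN$ candidates for $u$. □

**Theorem 13.** *Let $n$ be large in terms of $\varepsilon$, let $x\in U_n$, and write $x=x^0+\mathrm{pr}(z)$ as in Theorem 10. Then the support of $z$ has a subset $R\subset\Gamma[\varepsilon N,KN]$ such that*

*(i) $R$ contains all but at most $3\varepsilon N$ elements of the support of $z$;*

*(ii) for every $a\in R$, the elements of $R$ are pairwise incongruent modulo $\mathbb Za$.*

*Proof.* Let $A$ be the support of $z$. Call $u\in A$ *rich* if it is the midpoint of more than $\sqrt{2L}$ pairs from $A$. Let $R$ be the set of rich elements in $\Gamma[\varepsilon N,KN]$.

Part (i). At most $\varepsilon N$ elements of $A$ have height below $\varepsilon N$. At most $\varepsilon N$ have height above $KN$, because $h(z)\le2n$. Since $\sqrt{2L}=o(N)$, Lemma 12 shows that fewer than $\varepsilon N$ elements of $A\cap\Gamma[1,KN]$ fail to be rich.

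Part (ii). A congruence $u=v+ja$ with $j\ge1$ and $u,v,a\in R$ would write $u$ as a sum of at least two rich elements. We show that this is impossible. Suppose that $u\in A$ and $u=u_1+\dots+u_l$, where $l\ge2$ and the $u_i$ are rich, not necessarily distinct. Put

$$z'=z-e^u+e^{u_1}+\dots+e^{u_l}.$$

Then $\sigma(z')=\sigma(z)$. We claim that $\Sigma(z')\subset\Sigma(z)$. Let $y\le z'$.

If $L\le h(y)\le h(z)-L$, then $\sigma(y)\in\Sigma(z)$ by Theorem 10(iii).

If $h(y)<L$, then $y$ has at most $\sqrt{2L}$ distinct terms. Any $g$ with $y_g>z_g$ is rich and satisfies $y_g\ge2$. One of the pairs $\{v,w\}\subset A$ with midpoint $g$ avoids the support of $y$, and we replace $y$ by $y-2e^g+e^v+e^w$. This preserves $\sigma(y)$, reduces the excess of $y$ over $z$ at $g$, and creates no new excess. Repeating the step, we arrive at a vector below $z$ with the same sum.

If $h(y)>h(z)-L$, we apply the previous case to $z'-y$ and take the complement in $z$. This proves the claim.

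It follows that $x'=x^0+\mathrm{pr}(z')$ is irreducible. (This is the replacement principle of Zeng et al., 2016.) Indeed, let $y^0+\mathrm{pr}(y')$ solve (1), where $y^0\le x^0$ and $y'\le z'$. Choose $y\le z$ with $\sigma(y)=\sigma(y')$. The solution $y^0+\mathrm{pr}(y)\le x$ equals $0$ or $x$. In the first case $y^0=0$ and $h(y')=0$, so $y'=0$. In the second case $y^0=x^0$ and $h(y')=h(z')$, so $y'=z'$.

Merging the terms $\mathrm{pr}(u_2),\dots,\mathrm{pr}(u_l)$ of $x'$ now gives an irreducible splitting of $x$, a contradiction. □

We turn to the construction. For a cover of width $d$ and an integer $k\ge1$, let

$$B_k=\Gamma[kd,(2k-1)d].$$

This set has $kd$ elements. It is a system of representatives modulo any element of height $kd$.

**Theorem 14.** *Let $d\mid n$ and $k\ge1$ with $6kd\le n$. Let $\Gamma$ be the cover of $\mathbb Z_n$ given by $\chi(g)=dg/n$. For every vector $y$ on $B_k$ with $h(y)\le n-6kd$, there is a vector $y^*$ on $\Gamma$, depending only on $\sigma(y)$, such that $\mathrm{pr}(y+y^*)\in U_n$.*

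*Proof.* We call $h/d$ the *level*, write $\Lambda[i,j]=\Gamma[id,jd]$, and put $M=n/d$. Any $M$ consecutive levels project bijectively onto $\mathbb Z_n$. The element $\alpha=(M,0)$ generates the subgroup of level $0$, and $\beta=(1,d)$ has level $1$. Let $b=k\beta$ and

$$E=(d-1)e^{-\alpha}+(k-1)e^{-\beta},\qquad Z=2e^b+\sum_{a\in\operatorname{supp}E}e^{b-a}.$$

Then $\Sigma(E)=\Lambda[1-k,0]$. The vector $Z$ is supported on $B_k$ and has level at most $4k+1$.

The element $\omega-\sigma(E+Z+y)$ has level at least $3k-2\ge k$. By subtracting copies of $b$, we can write it as $\sigma(y')$ for a vector $y'$ on $B_k$. Put $y^*=E+Z+y'$ and $X=Z+y+y'$. Then $\sigma(E+X)=\omega$, and $X$ has level $M+k-1$. We show that $x=\mathrm{pr}(E+X)$ lies in $U_n$.

*Irreducibility.* Every subvector of $E+X$ has level between $1-k$ and $M+k-1$. If its sum projects to $0$, that sum is therefore $0$ or $\omega$. Passing to the complement, we may assume that it is $0$. The subvector contains no term of $X$, since its level would otherwise be positive. It then contains no term $-\beta$. As $\alpha$ has order $d$, it contains no term $-\alpha$ either.

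*Unsplittability.* As in Xia and Yuan (2010), it suffices to show that $\Sigma(x-e^g)=\mathbb Z_n$ for every term $g$ of $x$. For if $g=j+j'$ with $j,j'\ne0$, we can then find $x''\le x-e^g$ with sum $-j$. The solution $x''+e^j$ shows that the splitting is reducible.

We use the following observation. Suppose that the partial sums of a vector contain $r$ consecutive levels. Adding a term of level $l\in[0,r]$ then extends this range upwards by $l$ levels.

First let $a$ be a term of $X$. We start from the $k$ levels of $\Sigma(E)$ and add a copy of $b$, which gives $2k$ levels. Then we add the other terms of $X-e^a$. This yields $k+(M+k-1)-h(a)/d\ge M$ consecutive levels, as required.

Now let $a$ be a term of $E$, of level $-i$ with $i\in\{0,1\}$. For $D=\Sigma(E-e^a)$ we have

$$(D+b-a)\cup(D+b)=b-a+\Sigma(E)=\Lambda[1+i,k+i].$$

This uses the term $b-a$ and one copy of $b$. Adding the second copy of $b$ and then the rest of $X$, we obtain $\Lambda[1+i,M-1]$.

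It remains to treat the levels $0$ and $i$. The projection of $\Sigma(E+X-e^a)$ is invariant under $g\mapsto-\mathrm{pr}(a)-g$, by taking complements. If $a=-\beta$, the copies of $-\alpha$ give level $0$, and this reflection gives level $1$. If $a=-\alpha$, the remaining copies of $-\alpha$ give all of level $0$ except $\alpha$, and the reflection of $0$ supplies $\mathrm{pr}(\alpha)$. □

**Example 15.** The proof applies to every $X\ge Z$ on $B_k$ with $\sigma(E+X)=\omega$. For odd $n\ge13$, $d=1$ and $k=2$, it gives $e^{-1}+\frac{n-5}2e^2+2e^3$. This is an automorphic image of the long solution of Xia and Yuan (2010). For $n=d^2$ and $k=1$, we obtain $d-1$ copies of $-d$ together with $d$ terms congruent to $1$ modulo $d$. All but a bounded number of these terms can be chosen freely, which gives $4^{(1+o(1))d}$ solutions.

## 4 Counting unsplittable solutions

For a single element $a$ there are too many sets whose elements are pairwise incongruent modulo $a$. Theorem 13 provides many moduli at once, and this allows us to use the container algorithm of Kleitman and Winston (1982). We fix an ordering of $\Gamma$ by nondecreasing height, and we break all ties by this ordering.

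**Algorithm 16.**

Input: a set $R\subset\Gamma[\varepsilon N,KN]$ with property (ii) of Theorem 13 and $|R|>N^{2/3}$.

Output: an element $a$ and a set $C$.

1. Let $T$ consist of the first $\lceil N^{2/3}\rceil$ elements of $R$. Let $C$ consist of the elements of $\Gamma[\varepsilon N,KN]$ that come after all of $T$. Set $P=\emptyset$.
2. Join two distinct elements of $C$ if they are congruent modulo some element of $T$.
3. While some vertex has at least $N^{1/3}$ neighbours in $C$, take the first such vertex $v$. If $v\in R$, add $v$ to $P$ and delete $v$ and its neighbours from $C$. Otherwise delete only $v$.
4. Choose $a\in T$ for which the fewest pairs in $C$ are congruent modulo $a$. Delete the later element of each such pair, and output $(a,C)$.

**Theorem 17.** *The elements of the output set $C$ are pairwise incongruent modulo $a$ and have height at least $h(a)$. Moreover, $|R\setminus C|=O(N^{2/3})$. On a given cover, only $\exp(o(N))$ different outputs occur.*

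*Proof.* The first assertion holds by construction. The set $R\setminus T$ is independent in the graph of step 2, so after step 3 we have $R\subset T\cup P\cup C$. Each addition to $P$ deletes at least $N^{1/3}$ vertices, whence $|P|\le KN^{2/3}$.

After step 3 the set $C$ spans at most $KN^{4/3}$ edges. If $u,v\in C$ are distinct and congruent modulo $a'\in T$, then $ja'=\pm(u-v)$ for some $1\le j\le K/\varepsilon$. So each edge is caused by $O(1)$ elements of $T$. Step 4 therefore deletes $O(N^{4/3}/|T|)=O(N^{2/3})$ elements.

Finally, the run can be reconstructed from $T$ and $P$, since the test $v\in R$ may be replaced by $v\in P$. There are $\exp(O(N^{2/3}\log n))$ choices for these two sets. □

**Lemma 18.** *On a given cover, consider the vectors of height at most $2n$ that have at most $4\varepsilon N$ distinct terms, all of positive height. Their number is at most $\exp(\theta(\varepsilon)N)$, where $\theta(\varepsilon)\to0$ as $\varepsilon\to0$.*

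*Proof.* Give a vector $y$ the weight $\varepsilon^{|\operatorname{supp}y|}\exp(-\tau h(y)/N)$, where $\tau>0$. The total weight of all vectors with terms of positive height is at most

$$\prod_{i\ge1}\Big(1+\frac\varepsilon{\exp(\tau i/N)-1}\Big)\le\exp(JN/\tau),\qquad J=\int_0^\infty\log\Big(1+\frac\varepsilon{\exp(v)-1}\Big)dv.$$

Each vector that we count has weight at least $\varepsilon^{4\varepsilon N}\exp(-2\tau N)$. Taking $\tau=\sqrt J$ gives the bound with $\theta=4\varepsilon\log(1/\varepsilon)+3\sqrt J$. The integrand of $J$ is dominated by the integrable function $\psi$, so $J\to0$ as $\varepsilon\to0$. □

**Lemma 19.** *(i) We have $f(\delta,k)\le F(k\delta)$ for a function $F\le2\log2$ that tends to $0$ at $0$ and at $\infty$. In particular, the maximum defining $c(\delta)$ is attained, and $c(\delta)\to0$ as $\delta\to\infty$.*

*(ii) The function $c$ is continuous, and $c(1)=2\log2$.*

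*(iii) As $\delta\to0$, we have $c(\delta)\to\pi\sqrt{2/15}$.*

*Proof.* Part (i). Since $\psi$ is decreasing, we may take $F(u)=\min_{\tau>0}(\tau+u\psi(u\tau))$. The choices $\tau=u^{1/2}$ and $\tau=u^{-1/2}$ give the limits at $0$ and $\infty$. The choice $\tau=\log2$ gives

$$F(u)\le\log2+\frac{\log q\,\log(1-q)}{\log2},\qquad q=2^{-u}.$$

The product $\log q\log(1-q)$ is largest at $q=1/2$, so $F\le2\log2$.

Part (ii). Rescaling $\tau$ shows that $f(\delta,k)/\lambda\le f(\lambda\delta,k)\le\lambda f(\delta,k)$ for $\lambda\ge1$. This gives continuity. Also $f(1,1)=\min_\tau(\tau+\psi(\tau))=2\log2$.

Part (iii). Let

$$I(v)=\int_v^{2v}\psi=\mathrm{Li}_2(q)-\mathrm{Li}_2(q^2),\qquad q=\exp(-v).$$

Then $I'(v)=-\log(1+q(1-q-q^2))$, so $I$ is largest at $v=\log\phi$. By Property 6(iv), its maximum is $\tau_0^2$, where $\tau_0=\pi/\sqrt{30}$. Comparing the sum in $f$ with an integral, we get for all $k$

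$$f(\delta,k)\le\tau_0+\frac{I(k\delta\tau_0)}{\tau_0}+\delta\psi(\delta\tau_0)\le2\tau_0+o(1).$$

In the other direction, $f(\delta,k)\ge f_0(k\delta)$, where

$$f_0(u)=\min_{\tau>0}\Big(\tau+\int_u^{2u}\psi(v\tau)\,dv\Big)=\min_{\tau>0}\Big(\tau+\frac{I(u\tau)}\tau\Big).$$

The function $f_0$ is continuous by the rescaling argument of part (ii). The expression being minimized is convex in $\tau$, because $\psi$ is convex. For $u_0=(\log\phi)/\tau_0$, its derivative vanishes at $\tau_0$, so $f_0(u_0)=2\tau_0$. Taking $k=\lceil u_0/\delta\rceil$ gives $c(\delta)\ge2\tau_0-o(1)$. Finally, $2\tau_0=\pi\sqrt{2/15}$. □

We can now prove the results of the introduction. For a cover of width $d$ and $\delta=d/N$, we have the identity

$$\sum_{y\text{ on }B_k}\exp(-\tau h(y)/N)=\exp\Big(N\delta\sum_{j=k}^{2k-1}\psi(j\delta\tau)\Big).\tag{2}$$

*Proof of Theorem 3. Upper bound.* Write $x\in U_n$ as in Theorem 10. The entries of $x$ are at most $n$, so there are $\exp(o(N))$ choices for $x^0$ and $\Gamma$.

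Let $R$ be the set from Theorem 13. If $|R|>N^{2/3}$, apply Algorithm 16, and otherwise put $C=\emptyset$. By Theorem 17, there are $\exp(o(N))$ possible outcomes. Write $z=z^1+z^2$, where $z^2$ is the restriction of $z$ to $C$. Then $z^1$ has at most $4\varepsilon N$ distinct terms. By Lemma 18, there are at most $\exp(\theta(\varepsilon)N)$ choices for it.

It remains to count the vectors $z^2$ when $C\ne\emptyset$. Write $h(a)=kd$. Reduction modulo $a$ maps $C$ injectively into $B_k$ and does not increase heights. So the vectors $z^2$ are no more numerous than the vectors on $B_k$ of height at most $n+2L$. By (2), with the value of $\tau$ that attains $f(\delta,k)$, their number is at most

$$\exp\big((1+2L/n)Nf(\delta,k)\big)\le\exp\big((\gamma(n)+o(1))N\big).$$

Thus $\log|U_n|\le(\gamma(n)+\theta(\varepsilon)+o(1))N$, and $\varepsilon$ is arbitrary.

*Lower bound.* Choose $d\mid n$ and $k$ with $f(d/N,k)=\gamma(n)$. By Lemma 19(iii), $\gamma(n)\ge c(1/N)\ge1$ for large $n$. By Lemma 19(i), it follows that $kd=\Theta(N)$. We work on the cover of Theorem 14 and fix $\eta\in(0,1/4)$.

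Let $y$ be a random vector on $B_k$ with probability proportional to $\exp(-\tau h(y)/N)$. Choose $\tau$ so that $\mathbb E\,h(y)=(1-2\eta)n$. The entries $y_g$ are independent geometric variables with means $\mu_g=1/(\exp(\tau h(g)/N)-1)$.

Since $(kd)^2\min_g\mu_g\le n$, the smallest mean is $O(1)$. All heights in $B_k$ agree up to a factor $2$, so all the means are $O(1)$. Therefore

$$\operatorname{Var}h(y)=\sum_{g\in B_k}h(g)^2(\mu_g+\mu_g^2)=O(N^3)=o(n^2).$$

By Chebyshev's inequality, $(1-3\eta)n\le h(y)\le(1-\eta)n$ holds with probability at least $1/2$. By (2), each vector in this range has probability at most $\exp(-(1-3\eta)N\gamma(n))$. So there are at least $\frac12\exp((1-3\eta)N\gamma(n))$ such vectors.

For large $n$ they all satisfy $h(y)\le n-6kd$, and their sums take at most $n$ values. The projection is injective on $B_k$, so vectors with the same sum give different solutions in Theorem 14. Hence $\log|U_n|\ge(1-3\eta)\gamma(n)N-O(\log n)$, and $\eta$ is arbitrary. □

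*Proof of Corollary 4.* By Lemma 19, we have $c(1/N)\le\gamma(n)\le2\log2$ and $c(1/N)\to\pi\sqrt{2/15}$. If $\Delta(n)\to\infty$, every ratio $d/N$ is close to $0$ or very large, so $\gamma(n)\to\pi\sqrt{2/15}$. If $\Delta(n)\to0$, then $\gamma(n)\to c(1)=2\log2$.

Fix $Q>1$. An integer $n\le X$ with $\Delta(n)\le\log Q$ is a product of two integers not exceeding $Q\sqrt X$. By Property 6(iii), these integers have density zero. Letting $Q$ grow slowly gives a set of density one on which $\Delta(n)\to\infty$.

Finally, let $0<\delta\le1$. By the prime number theorem, we can take products $n=p_1p_2$ of two large primes with $p_1/p_2\to\delta^2$. Then

$$\gamma(n)\to\max\big\{\pi\sqrt{2/15},\ c(\delta),\ c(1/\delta)\big\}.$$

This limit is continuous in $\delta$. It equals $2\log2$ at $\delta=1$ and tends to $\pi\sqrt{2/15}$ as $\delta\to0$. So every intermediate value occurs. □

*Proof of Theorem 5.* Let $x\in U_n$, let $R$ be the set from Theorem 13, and put $r=|R|$. Then $x$ has at most $r+3\varepsilon N+n^{0.47}$ distinct terms. We may assume that $R\ne\emptyset$.

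Let $a$ be the first element of $R$. By Theorem 13(ii), we have $h(a)\ge\max\{r,d\}$. The $i$-th element of $R$ has height at least $h(a)+\max\{0,i-d\}$. Hence

$$n+2L\ \ge\ r\max\{r,d\}+\tfrac12\max\{0,r-d\}^2.$$

This always gives $r\le(1+o(1))N$. It gives $r\le(\sqrt{2/3}+o(1))N$ if $d=o(N)$, and $r=o(N)$ if $d/N\to\infty$. As $d\mid n$ and $\varepsilon$ is arbitrary, both upper bounds follow.

For the general lower bound, apply Theorem 14 with $d=1$, $k=\lfloor\sqrt{2n/3}\rfloor-4$ and $y=B_k$. Here $h(y)=(3k^2-k)/2\le n-6k$, and the resulting solution has at least $k$ distinct terms. If $n$ has a divisor $d\sim N$, take $k=1$ instead, and let $y$ consist of $\min\{d,\,n/d-6\}$ distinct elements of $B_1$. □

**Conclusions.** For large orders, storing only the unsplittable solutions reduces the logarithm of the size of the database to between 44 and 55 percent of its original value. The saving is smallest when $n$ has a divisor close to $\sqrt n$. Our results are asymptotic, and they make no prediction for the tabulated range $n\le52$. Several questions remain.

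- Is there an asymptotic formula for $|U_n|$ itself, at least for primes?
- Can $U_n$ be enumerated in time polynomial in $n$ and $|U_n|$, without passing through $H_n$?
- What is the growth rate for the noncyclic groups that arise from relaxations with several rows?
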